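# Polylogarithmic Accuracy of Convex Variational Covariances for Coupled Laplace Priors on Typical Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex variational inference for the sparse linear model is used mainly for its posterior covariance. We bound the error of this covariance in all directions at once. The prior may consist of any $q$ Laplace sites on linear filters that span the space, which covers total variation and overcomplete wavelet priors. The design is arbitrary but fixed, the noise is Gaussian with known variance, and the data are drawn from the model. With high probability, the exact posterior covariance is within a factor $\operatorname{polylog}(q)$, in the semidefinite order, of the Gaussian covariance obtained by fitting the relaxation to the prior. For the relaxation fitted to the posterior, the same holds with an extra factor polynomial in the inverse of the smallest site leverage. In the standard imaging model this extra factor does not depend on the resolution. We deduce that, for such data, the scale mixture Gibbs sampler mixes from a warm start in polylogarithmically many iterations.

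## 1. Introduction

Error bars and experimental design scores are functions of the posterior covariance, which point estimation does not provide. Nickisch and Seeger (2009) showed that a standard variational approximation is a convex problem for log-concave, super-Gaussian sites, and that it can be solved at the scale of whole images. Their analysis concerns the optimization problem. It leaves open whether the covariance that comes out resembles the true one.

We answer this question for Laplace sites, in the setting that motivated their work. There may be far fewer measurements than unknowns, so the posterior need not be close to Gaussian. The sites have no curvature away from zero, so strong convexity is unavailable. The prior couples the unknowns through filters such as image gradients, so independence is unavailable as well. Indeed, for some data the variational covariance is wrong by a factor proportional to the dimension.

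Our main result is that such data are rare under the model, for every full-rank filter matrix and every fixed design. The exact covariance is typically determined, up to logarithmic factors, by a single convex fit to the prior. Under a lower bound on site leverages, the usual fit to the posterior is accurate in the same sense, and so are its error bars.

Section 2 states these results and explains the main argument. Section 3 applies them to design scores and exact sampling. Section 4 reviews earlier work, and Section 5 shows by examples what cannot be improved. All proofs of theorems are in the Appendix.

## 2. Accuracy of Convex Inference

The model has latent variables $u\in\mathbb R^n$ and observations $y\in\mathbb R^m$:

$$P(u)\propto\prod_{i=1}^q e^{-|s_i|},\quad s=Bu,\qquad y=Xu+\varepsilon,\quad \varepsilon\sim N(0,I).\tag{1}$$

Site scales and the noise variance have been absorbed into $B$ and $X$. We assume that $B$ has rank $n$, so that the prior is proper, and that its rows $b_i^\top$ are nonzero. The matrix $X$ is deterministic and otherwise arbitrary.

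The relaxation replaces site $i$ by a Gaussian function of width $\gamma_i>0$. With $\Gamma=\operatorname{diag}\gamma$, the resulting approximate posterior is

$$Q_\gamma=N\big(A(\gamma)^{-1}X^\top y,\ A(\gamma)^{-1}\big),\qquad A(\gamma)=X^\top X+B^\top\Gamma^{-1}B .$$

The widths minimize the convex criterion

$$\phi(\gamma)=\log|A(\gamma)|+\sum_i\gamma_i+\min_u\big(|y-Xu|^2+s^\top\Gamma^{-1}s\big).\tag{2}$$

We call the minimizer $\gamma^*$ the *posterior fit*. The minimizer $\gamma^0$ for $X=0$ is the *prior fit*, and $A_0=B^\top(\operatorname{diag}\gamma^0)^{-1}B$. Thus $A(\gamma^0)=X^\top X+A_0$.

Throughout, $C$ and $c$ are positive absolute constants, $\delta\in(0,1)$, and $\ell=\log(3q/\delta)$. Probabilities refer to $(u,y)$ drawn from (1).

### 2.1. The Prior Fit

**Theorem 1.** *For every $B$ and $X$ as above, with probability at least $1-\delta$,*

$$\tfrac12X^\top X+c\,\ell^{-16}A_0\ \preceq\ \operatorname{Cov}_P[u|y]^{-1}\ \preceq\ 3X^\top X+C\ell^{2}A_0 .$$

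*In particular, $c\,\ell^{-2}A(\gamma^0)^{-1}\preceq\operatorname{Cov}_P[u|y]\preceq C\ell^{16}A(\gamma^0)^{-1}$.*

The constants do not depend on $m$, the noise level, or the conditioning of $B$ and $X$. The bound concerns the covariance for the observed $y$, so it also covers directions chosen after seeing the data.

### 2.2. The Posterior Fit

Define the smallest site leverage

$$\eta=\min_i\ b_i^\top(X^\top X+B^\top B)^{-1}b_i\in(0,1].$$

**Theorem 2.** *Let $Q=Q_{\gamma^*}$ have mean $u_*$. With probability at least $1-\delta$, we have $\eta\le\gamma_i^*\le C\ell^4\eta^{-3}$ for all $i$, and*

$$c\,\eta\,\ell^{-16}\operatorname{Cov}_P[u|y]\ \preceq\ \operatorname{Cov}_Q[u]\ \preceq\ C\eta^{-4}\ell^{6}\operatorname{Cov}_P[u|y].$$

*Moreover, for each fixed $a\in\mathbb R^n$, with probability at least $1-\delta$,*

$$|a^\top(u_*-u)|\le C\ell^8\eta^{-7}\,\operatorname{Var}_Q[a^\top u]^{1/2}.$$

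Note that $\eta\ge\min_i|b_i|^2/\|X^\top X+B^\top B\|$. In the usual imaging model, $B$ stacks an orthonormal wavelet transform of weight $\tau_1$ and planar finite differences of weight $\tau_2$. The design consists of rows of an orthonormal transform, divided by the noise level $\sigma$. Then

$$\eta\ge\frac{\min(\tau_1^2,2\tau_2^2)}{\sigma^{-2}+\tau_1^2+8\tau_2^2}$$

for every resolution and every sampling pattern.

### 2.3. Why Large Variances Are Rare

The hardest step is the upper bound on the exact covariance. All curvature of the prior sits on the hyperplanes $\{s_i=0\}$. By Bochner's identity, a direction of large posterior variance yields a vector field that has a large mean but nearly vanishes, in the normal direction, on each of these hyperplanes.

Under the prior, a Hardy inequality forbids such a field unless its $i$-th normal component changes quickly on the way to the $i$-th hyperplane. Our field depends on $y$, and $y$ moves with $u$, so the field as a whole can change quickly. However, each single filter response has small posterior variance. Directions of large variance are therefore nearly orthogonal to every filter, and the particular derivatives in the Hardy inequality are small.

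This settles the case of bounded signal-to-noise ratio. We then show that raising the measurement precision beyond a polylogarithmic level changes the covariance by the Gaussian update formula, up to a constant factor.

## 3. Experimental Design and Exact Inference

Consider a further measurement $y_a=a^\top u+\varepsilon'$ with $\varepsilon'\sim N(0,1)$. Given $y$, it is log-concave with variance $\vartheta=1+a^\top\operatorname{Cov}_P[u|y]\,a$. Its density is at most $\vartheta^{-1/2}$, so its entropy lies between $\frac12\log\vartheta$ and $\frac12\log(2\pi e\vartheta)$. On the event of Theorem 1, the exact information gain $I(a)$ therefore satisfies

$$\sup_a\ \Big|I(a)-\tfrac12\log\big(1+a^\top A(\gamma^0)^{-1}a\big)\Big|\le 8\log\ell+C .$$

Choosing the next measurement by the variational score thus loses $O(\log\ell)$ nats, however many candidates there are. By Theorem 2, the same holds for $\gamma^*$ with loss $O(\log(\ell/\eta))$.

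The Gaussians $Q_\gamma$ also drive an exact algorithm, the Gibbs sampler of Park and Casella (2008) with hyperparameters fixed. One iteration draws each $1/\gamma_i$ from the inverse Gaussian law with mean $1/|s_i|$ and shape $1$, and then draws $u\sim Q_\gamma$. The second step costs one linear system in $A(\gamma)$, as does a Newton step for the relaxation.

**Theorem 3.** *For every $B$ and $X$ as above, the following holds with probability at least $1-\delta$. If the sampler starts from a law whose density with respect to $P(u|y)$ is at most $\beta$, then after $k$ iterations its $\chi^2$ divergence from $P(u|y)$ is at most*

$$\beta^2\big(\delta+\exp(-c\,k/\ell^{25})\big).$$

## 4. Related Work

The relaxation goes back to Jaakkola (1997), Girolami (2001) and Palmer et al. (2006). Its convexity is due to Seeger et al. (2009) for Laplace sites and to Nickisch and Seeger (2009) in general. Lemma 1 below is a quantitative form of their argument. The stationarity equations identify $\gamma^0$ with the $\ell_1$ Lewis weights of $B$ (Lewis, 1978), for which Cohen and Peng (2015) give fast algorithms.

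Roy et al. (2025) prove risk bounds for super-Gaussian tangent approximations, and Ray and Szabó (2022) prove contraction rates for mean field sparse regression. These results do not compare covariances. Katsevich and Rigollet (2024) bound the covariance error of Gaussian variational inference for smooth posteriors with many more observations than unknowns.

The closest result we know is due to Barthe and Klartag (2019). They bound the Poincaré constant of even log-concave perturbations of a product Laplace measure by $C\log n$. This covers (1) when $B=I$ and $y=0$, and their proof uses both the product structure and the symmetry. Theorem 1 needs neither.

For $B=I$ and unknown noise variance, Lee and Zhang (2024) prove a warm-start mixing bound of order $n^2(n\log n+m\log m)^2$. Cui and Qin (2025) treat other log-concave likelihoods. The bound of Lee and Zhang holds for all polynomially bounded data, whereas Theorem 3 concerns typical data.

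We borrow several techniques. The use of Bochner's identity follows Cordero-Erausquin et al. (2004) and Barthe and Klartag (2019). Gaussian mixtures were applied to such questions by Eskenazis et al. (2018). Lemma 5 uses the stochastic localization of Eldan (2013), and Lemma 9 uses a symmetrization of Huang and Tropp (2021). We rely on the isoperimetric bound of Klartag (2023). The dimension-free bound presented by Bizeul et al. (2026) would only lower our exponents.

## 5. Examples

In both examples $B=I$, so $A_0=I$, and the noise level $\sigma$ tends to zero.

*The restriction to typical data is needed.* Let $n$ be even, and let $v$ have entries $\pm n^{-1/2}$, half of each sign. Take $X=\sigma^{-1}(I-vv^\top)$ and $y=X\mathbf 1$. The limiting posterior lives on the line $\mathbf 1+tv$ and is flat for $|t|\le\sqrt n$, so $v^\top u$ has variance at least $n/3$. The prior fit gives variance $1$. For the posterior fit, symmetry gives $u_*\to\mathbf 1$, so the limiting variance is at most $2$ by Lemma 1.

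*Logarithmic factors are needed.* Observe the sums $u_{2j-1}+u_{2j}$. With probability tending to one, some sum $a$ exceeds $\frac12\log n$. The posterior of $u_{2j}$ is then flat on $[0,a]$ and has variance at least $a^2/12$. Since $A(\gamma^0)^{-1}\preceq I$, the exponent $16$ in Theorem 1 cannot be reduced below $2$.

## 6. Discussion

For Laplace priors with arbitrary couplings, a convex fit to the prior determines the posterior covariance on typical data up to logarithmic factors. Our exponents are far too large to give useful numerical error bars. Their point is the absence of any polynomial dependence on the problem size.

We have not removed the dependence on $\eta$ from Theorem 2, and we do not know whether it is necessary. We do not treat Bernoulli likelihoods, misspecified priors, or designs whose rows depend on earlier observations. Theorem 3 assumes a warm start and does not construct one.

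## Appendix

### Conventions and Standard Facts

From here on, $\ell$ is any integer with $\ell\ge\log(3q)$. We prove each statement with failure probability $Ce^{-\ell}$. Taking $\ell=\lceil C\log(3q/\delta)\rceil$ then gives the theorems.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\delta_0$ for the Dirac mass. A law has Poincaré constant $\alpha$ if $\operatorname{Var}f\le\alpha E|\nabla f|^2$ for all locally Lipschitz $f$. We use the following facts.

* **(F1)** A log-concave law on $\mathbb R^n$ with covariance $\Sigma$ satisfies $\operatorname{Var}f\le K\,E[\nabla f^\top\Sigma\nabla f]$, where $K=C\log(2n)\le C\ell$ (Klartag, 2023).
* **(F2)** If a density is a log-concave function times $e^{-u^\top Hu/2}$, then $\Sigma^{-1}\succeq H$. If $H\succeq tI$ with $t>0$, it has Poincaré constant $1/t$ (Brascamp & Lieb, 1976).
* **(F3)** A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. An isotropic log-concave density in dimension at most two is at most $Ce^{-c|x|}$ (see Lovász & Vempala, 2007).
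* **(F4)** Poincaré inequalities tensorize. Under Poincaré constant $\alpha$, a 1-Lipschitz function deviates from its median by more than $t$ with probability at most $Ce^{-ct/\sqrt\alpha}$ (Gromov & Milman, 1983).
* **(F5)** Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $L$, with $EY\succeq\mu I$. Then $P(\lambda_{\min}(Y)<\mu/2)\le ne^{-\mu/(8L)}$ (Tropp, 2012). By approximation, this also holds for sums over a Poisson process.

### The Relaxation and a Normalization

For $s\in\mathbb R^q$, let

$$\Psi(s)=\tfrac12\min_{\gamma\succ0}\Big\{\log|A(\gamma)|+\sum_i(\gamma_i+s_i^2/\gamma_i)\Big\},\qquad z_i=b_i^\top A(\gamma)^{-1}b_i .$$

**Lemma 1.** *The minimizer is unique and satisfies $\gamma_i^2=z_i+s_i^2$ and $\eta\le\gamma_i\le1+|s_i|$. The function $\Psi$ is smooth and even, and*

$$\operatorname{diag}\Big(\frac{\eta^2}{2(1+|s_i|)^3}\Big)\preceq\nabla^2\Psi(s)\preceq\eta^{-1}I .$$

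*Proof.* Put $\Lambda=\Gamma^{-1/2}BA^{-1}B^\top\Gamma^{-1/2}$, so $0\preceq\Lambda\preceq I$. Schur's product theorem gives $\Lambda\circ(I-\Lambda)\succeq0$. Hence

$$\nabla_\gamma^2\log|A|=\Gamma^{-1}\big(2\operatorname{diag}(\Lambda_{ii})-\Lambda\circ\Lambda\big)\Gamma^{-1}\succeq\operatorname{diag}(z_i/\gamma_i^3).$$

The criterion diverges at infinity and at the boundary of the orthant. So the minimizer is unique and smooth in $s$. Stationarity reads $\gamma_i^2=z_i+s_i^2$, and $z_i\le\gamma_i$ gives $\gamma_i\le1+|s_i|$.

If $g=\min_i\gamma_i\le1$, then $A\preceq(X^\top X+B^\top B)/g$. Thus $z_i\ge g\eta$ for all $i$, and $g^2\ge g\eta$. In all cases, therefore, $\gamma_i\ge\eta$ and $z_i\ge\eta^2$.

The second differential of $\Psi$ is the minimum over $d\gamma$ of

$$\sum_i\gamma_i^{-1}(ds_i-s_i\,d\gamma_i/\gamma_i)^2+\tfrac12\,d\gamma^\top(\nabla^2_\gamma\log|A|)\,d\gamma .$$

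Taking $d\gamma=0$ gives the upper bound. Inserting the diagonal lower bound and minimizing gives $\sum_iz_i\,ds_i^2/(\gamma_i(z_i+2s_i^2))\ge\sum_iz_i\,ds_i^2/(2\gamma_i^3)$. ∎

Consequently $u_*$ is the unique minimizer of $\frac12|y-Xu|^2+\Psi(Bu)$, and $\gamma^*$ is the minimizer in Lemma 1 at $s=Bu_*$. For $X=0$ we get $(\gamma_i^0)^2=b_i^\top A_0^{-1}b_i$.

All our statements are invariant under linear changes of $u$, so we assume $A_0=I$. Then $b_i=c_i\theta_i$ with $c_i=\gamma_i^0$ and $|\theta_i|=1$, and

$$\sum_ic_i\theta_i\theta_i^\top=I,\qquad c_i\le1,\qquad\sum_ic_i=n .\tag{3}$$

It follows that, for any vectors $v_i$,

$$\Big\|\sum_ic_iv_i\theta_i^\top\Big\|_F^2\le\sum_ic_i|v_i|^2 .\tag{4}$$

Write $x_i=\theta_i^\top u$ and $V(u)=\sum_ic_i|x_i|$. The prior is proportional to $e^{-V}$, and $\nabla^2V=2\sum_ic_i\delta_0(x_i)\theta_i\theta_i^\top$.

### Estimates Valid for All Data

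In this section $H\succeq0$ and $h$ are arbitrary. Expectations refer to $\pi_{H,h}\propto e^{-U}$, where $U(u)=V(u)+\frac12u^\top Hu-h^\top u$. Let $\Sigma$ be its covariance, $\tilde u=u-Eu$, $\xi=\Sigma^{-1/2}\tilde u$, and $J=E\nabla^2V$.

**Lemma 2.** *We have $H\preceq\Sigma^{-1}\preceq H+J$ and $\operatorname{Cov}(\nabla V)\preceq J$. If $H\preceq tI$ with $t\ge1$, then $\Sigma^{-1}\preceq9tI$ and $J\preceq6\sqrt t\,I$.*

*Proof.* Integration by parts gives $\operatorname{Cov}(\nabla U,u)=I$ and $\operatorname{Cov}(\nabla U)=H+J$. These imply the Cramér–Rao bound $\Sigma^{-1}\preceq H+J$. They also give $\operatorname{Cov}(\nabla V)=J-H+H\Sigma H$, which is at most $J$ by (F2).

Let $\sigma^2=\lambda_{\min}(\Sigma)$. By (F3) and (3), $J\preceq(2/\sigma)I$. So $\sigma^{-2}\le t+2/\sigma$, and $1/\sigma\le3\sqrt t$. ∎

For a smooth compactly supported vector field $F$, put $DF=F^\top\nabla U-\operatorname{div}F$. Then $E[f\,DF]=E[F^\top\nabla f]$. We write $\nabla F$ for the Jacobian.

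**Lemma 3.** *Let $\Sigma\preceq\kappa S$. Every field $F=S\nabla\psi$ with $\psi\in C_c^\infty$ satisfies*

$$E[F^\top S^{-1}F]\le K\kappa\,E(DF)^2,$$

$$E\|S^{-1/2}\nabla F\,S^{1/2}\|_F^2+2\sum_ic_iE[\delta_0(x_i)(\theta_i^\top F)^2]\le E(DF)^2 .$$

*The functions $DF$ are dense among the centered functions in $L^2(\pi_{H,h})$.*

*Proof.* By a linear change of variables, take $S=I$. The first bound follows from $E|\nabla\psi|^2=E[\psi\,DF]$ and (F1). The second follows from Bochner's identity $E(DF)^2=E\|\nabla^2\psi\|_F^2+E[F^\top\nabla^2U\,F]$, which extends to our $U$ by mollification.

Suppose $g\in L^2$ is orthogonal to every $DF$. Then $\varrho=ge^{-U}$ solves $\Delta\varrho=-\operatorname{div}(\varrho\nabla U)$ in distributions. Since $\nabla U$ is locally bounded, $\varrho$ and $g$ lie in $H^1_{\rm loc}$. Testing against $\chi^2g$ for a cutoff $\chi$ gives $E[\chi^2|\nabla g|^2]\le4E[g^2|\nabla\chi|^2]$. Letting $\chi\to1$ shows that $g$ is constant. ∎

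For a matrix $G$, define $\mathcal T(G)=\|\sum_jT_j^2\|$, where $T_j=E[\xi\xi^\top(G\tilde u)_j]$. Equivalently,

$$\mathcal T(G)=\max_{|a|=1}\big\|E[(a^\top\xi)\,\xi\,(G\tilde u)^\top]\big\|_F^2 .$$

**Lemma 4.** *(a) $\mathcal T(G)\le4K\|G\Sigma G^\top\|$.*

*(b) If $H\preceq tI$ with $t\ge1$, and $\Pi$ is an orthogonal projection with $\Pi H=t\Pi$, then $\mathcal T(\Pi)\le CKt^{-3/2}$.*

*Proof.* (a) By (F1), $\operatorname{Var}(\xi^\top M\xi)\le4K\|M\|_F^2$ for every $M$. By duality, $\|E[(a^\top\xi)\xi\xi^\top]\|_F^2\le4K$.

(b) Let $Z=\nabla V-E\nabla V$, so that $\nabla U=Z+H\tilde u$. Integration by parts gives $E[\xi\xi^\top\partial_jU]=0$. We may therefore replace $\Pi\tilde u$ by $-\Pi Z/t$, and it suffices to prove $\|E[(a^\top\xi)\xi Z^\top]\|_F^2\le CK\sqrt t$.

Apply Lemma 3 with $S=\Sigma$ to obtain fields with $DF\to a^\top\xi$ in $L^2$. For each of them,

$$E[DF\,\xi Z^\top]=E[\Sigma^{-1/2}FZ^\top]+2\sum_ic_i\,E[\delta_0(x_i)(\theta_i^\top F)\,\xi]\,\theta_i^\top .$$

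The squared Frobenius norm of the first term is at most $\|\operatorname{Cov}Z\|\,E|\Sigma^{-1/2}F|^2\le6K\sqrt t\,E(DF)^2$.

For a unit vector $e$, (F3) applied to a two-dimensional marginal gives $E[\delta_0(x_i)(e^\top\xi)^2]\le C(\operatorname{Var}x_i)^{-1/2}\le C\sqrt t$. By Cauchy–Schwarz and (4), the squared norm of the second term is at most

$$C\sqrt t\sum_ic_iE[\delta_0(x_i)(\theta_i^\top F)^2]\le C\sqrt t\,E(DF)^2 .$$

Now pass to the limit. ∎

Next we add observations continuously. Let $H_t$ be a deterministic, nondecreasing, piecewise linear path. Draw $u\sim\pi_{H_0,h_0}$ and observe $dh_t=\dot H_tu\,dt+\dot H_t^{1/2}d\mathcal B_t$, where $\mathcal B$ is an independent Brownian motion. The posterior at time $t$ is $\pi_{H_t,h_t}$. Let $\Sigma_t$ be its covariance, and let $N_t=\Sigma_0^{-1}+H_t-H_0$ be the precision predicted by Gaussian updating.

**Lemma 5.** *Suppose $\mathcal T(\dot H_t^{1/2})\le\beta_t$ under $\pi_{H_t,h}$ for all $h$, and put $\bar\beta=\int_0^t\beta_r\,dr$. Then $Y_t=\Sigma_t^{1/2}N_t\Sigma_t^{1/2}$ satisfies*

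$$E\operatorname{tr}(Y_t^p+Y_t^{-p})\le2n\,e^{p^2\bar\beta}$$

*for every integer $p\ge1$. Hence $e^{-\epsilon}N_t\preceq\Sigma_t^{-1}\preceq e^{\epsilon}N_t$, except with probability $2n\,e^{p^2\bar\beta-p\epsilon}$.*

*Proof.* The filtering equation gives

$$d\Sigma=\sum_j\Sigma^{1/2}T_j\Sigma^{1/2}\,d\mathcal W_j-\Sigma\dot H\Sigma\,dt,$$

where $\mathcal W$ is the innovation Brownian motion and the $T_j$ correspond to $G=\dot H^{1/2}$. Apply Itô's formula to $\operatorname{tr}f(N\Sigma)=\operatorname{tr}f(Y)$, with $f(x)=x^p+x^{-p}$.

The first-order drift is $\operatorname{tr}[f'(Y)(I-Y)\Sigma^{1/2}\dot H\Sigma^{1/2}]$. It is nonpositive because $f'(x)(1-x)\le0$.

The Itô correction is the sum over $j$ of the coefficients of $\epsilon^2$ in $\operatorname{tr}f(Y(I+\epsilon T_j))$. We have $\operatorname{tr}(Y^aTY^{p-a}T)\le\operatorname{tr}(Y^pT^2)$ for $0\le a\le p$, and likewise for $Y^{-1}$. So each coefficient is at most

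$$\tfrac{p(p-1)}2\operatorname{tr}(Y^pT_j^2)+\tfrac{p(p+1)}2\operatorname{tr}(Y^{-p}T_j^2).$$

The total is at most $p^2\beta_t\operatorname{tr}f(Y)$. Thus $e^{-p^2\bar\beta}\operatorname{tr}f(Y_t)$ is a nonnegative local supermartingale starting at $2n$. Markov's inequality gives the last claim. ∎

### A Hardy Inequality for the Prior

In this section $u$ follows the prior. We use the identity

$$|x|=\int_0^\infty(1-e^{-ax^2/2})(2\pi)^{-1/2}a^{-3/2}\,da .$$

It represents each site as a Gaussian scale mixture, and gives a joint law of $(u,w)$ with the following conditionals.

* Given $w$, we have $u\sim N(0,\Omega^{-1})$, where $\Omega=\sum_iw_i\theta_i\theta_i^\top$.
* Given $u$, the $w_i$ are independent. Each is the sum of the points of a Poisson process with intensity $c_i(2\pi)^{-1/2}a^{-3/2}e^{-ax_i^2/2}da$. It is inverse Gaussian, with mean $c_i/|x_i|$ and variance $c_i/|x_i|^3$.

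**Lemma 6.** *(a) Both $\|x\|_\infty$ and $\|\Omega^{-1}\|$ exceed $r$ with probability at most $Cqe^{-cr}$. The prior has Poincaré constant $C\ell^2$.*

*(b) For fixed $|v|\le1$, we have $P(V(u+v)-V(u)>r)\le Ce^{-cr}$.*

*Proof.* (a) Condition on $u$ with $\|x\|_\infty\le r$, and keep only the Poisson points $a\le r^{-2}$. By (3), their contribution to $\Omega$ has mean at least $2(2\pi e)^{-1/2}r^{-1}I\succeq0.48\,r^{-1}I$. So (F5) gives

$$P(\|\Omega^{-1}\|>5r,\ \|x\|_\infty\le r)\le ne^{-r/20}.$$

Conditioning on $w$ instead gives

$$P(\|x\|_\infty>r,\ \|\Omega^{-1}\|\le10r)\le2qe^{-r/20}.$$

Together these yield $P(r<\|x\|_\infty\le2r)\le3qe^{-r/20}$. Summing over $r,2r,4r,\dots$ proves the first tail bound, and the second follows. Finally, $\operatorname{Cov}u=E\Omega^{-1}\preceq C\ell I$, and (F1) applies.

(b) Let $a_j=\theta_j^\top v$ and

$$W=V(u+v)+V(u-v)-2V(u)=2\sum_jc_j(|a_j|-|x_j|)_+ .$$

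Since $Ee^{V(u)-V(u-v)}=1$, it suffices to prove exponential tails for $W$.

Condition on the values of any $p$ of the $x_j$. Let $\Pi$ project onto the directions of the resulting affine subspace. Then $\sum_jc_j(1-|\Pi\theta_j|^2)\le p$. The sites with $|\Pi\theta_j|<\frac12$ thus have total weight at most $4p/3$. By Cauchy–Schwarz, they contribute at most $2\sqrt{4p/3}$ to $W$.

If $\Pi\neq0$, let $\sigma^2$ be the smallest conditional variance of a unit direction in its range. The Cramér–Rao bound on the subspace and (F3) give

$$\sigma^{-2}\le\frac2\sigma\Big\|\sum_{j:\Pi\theta_j\ne0}c_j\frac{\Pi\theta_j\theta_j^\top\Pi}{|\Pi\theta_j|}\Big\|\le\frac2\sigma\Big(2+\frac{2p}3\Big).$$

Each remaining $x_j$ therefore has conditional density at most $2/\sigma\le C(p+1)$. As $\sum_jc_ja_j^2\le1$, the conditional mean of $W$ is at most $C(p+1)$.

Expand $W^p$ into products of $p$ site terms and apply this bound to each product. We get $EW^{p+1}\le C(p+1)EW^p$, so $EW^p\le C^pp!$. ∎

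**Lemma 7.** *There are an event $\mathcal G$, depending on $(u,w)$, with $P(\mathcal G^c)\le Ce^{-2\ell}$, and vectors $d_i(w)$ with $\sum_ic_id_id_i^\top\preceq C\ell^5I$, such that for all $i$ and $f\in C_c^1(\mathbb R^n)$,*

$$E[f^21_{\mathcal G}]\le C\Big(\sqrt\ell\,E[\delta_0(x_i)f^2]+E(\partial_{\theta_i}f)^2+E(\partial_{d_i}f)^2\Big).$$

*Proof.* Let $\zeta_i=\theta_i^\top\Omega^{-1}\theta_i$ and $r=c/\ell$, with $c$ small. Let $\mathcal G$ be the event that

$$\|\Omega^{-1}\|\le1/r,\qquad x_i^2\le\zeta_i/r,\qquad V(u\pm\theta_i)-V(u)\le1/r\quad\text{for all }i .$$

Lemma 6 and Gaussian tails give the probability bound. Set $d_i=\Omega^{-1}\theta_i/\sqrt{\zeta_i}$ if $\|\Omega^{-1}\|\le1/r$ and $\zeta_i\ge r^3$. Otherwise set $d_i=0$. By (3), $\sum_ic_id_id_i^\top\preceq r^{-5}I$.

Fix $w$ with $d_i\ne0$. Then $u=u'+gd_i$, where $g=x_i/\sqrt{\zeta_i}$ is standard normal and independent of $u'$. The Gaussian Poincaré inequality, applied to odd extensions from the two half-lines, gives $E(\psi(g)-\psi(0))^2\le E\psi'(g)^2$. Hence

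$$E[f^2|w]\le2\sqrt{2\pi\zeta_i}\,E[\delta_0(x_i)f^2|w]+2E[(\partial_{d_i}f)^2|w],\qquad\zeta_i\le1/r .$$

On $\mathcal G\cap\{d_i=0\}$ we have $|x_i|\le r$. By convexity, $V\le V(u)+1$ on the segment from $u$ to $u''=u-x_i\theta_i$. Therefore

$$(f^2e^{-V})(u)\le2e\,(f^2e^{-V})(u'')+2er\int_{-r}^r\big((\partial_{\theta_i}f)^2e^{-V}\big)(u''+t\theta_i)\,dt .$$

Integrating over $|x_i|\le r$ and $u''$ bounds this part of the expectation by $4er\,E[\delta_0(x_i)f^2]+4er^2E(\partial_{\theta_i}f)^2$. ∎

### Proof of Theorem 1

Let $H=X^\top X$ and $\Sigma=\operatorname{Cov}_P[u|y]$. We first treat bounded $H$.

**Proposition 8.** *If $H\preceq\rho I$ with $\rho\ge1$, then $P(\|\Sigma\|\ge C\rho\ell^{12})\le Ce^{-\ell}$.*

*Proof.* Let $k=2\ell$, and let $\lambda>0$ be chosen later. Define

$$M=M(\Sigma)=\frac{\Sigma^k}{(\lambda^{2k}+\|\Sigma^k\|_F^2)^{1/2}},\qquad\mu^2=E\|M\|_F^2,\qquad\mathcal E=\operatorname{tr}(M\Sigma^{-1}M).$$

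Then $\|M\|_F\le1$ and $P(\|\Sigma\|\ge\lambda)\le2\mu^2$. Splitting the eigenvalues of $\Sigma$ at $\lambda/2$ gives the first of the following bounds, and Hölder's inequality gives the second:

$$\mathcal E\le\frac2\lambda\big(\|M\|_F^2+e^{-\ell}\big),\qquad\|\Sigma\|\,\mathcal E\le n^{1/(2k)}\le2 .\tag{5}$$

Below, $\|\cdot\|_{L^2}$ denotes the root mean square of the Frobenius norm.

*Step 1: a field with mean $M$.* Fix $y$. For each column $a$ of $M$, apply Lemma 3 with $S=\Sigma$ and $DF\to a^\top\Sigma^{-1}\tilde u$. Then $EF=E[\tilde u\,DF]\to a$. Collect these fields as the columns of a matrix $F(y,u)$. Its posterior mean is arbitrarily close to $M$. Since $\Sigma^{-1}\preceq9\rho I$, we may require

$$\begin{aligned}
E\big[\|\Sigma^{-1/2}F\|_F^2\,\big|\,y\big]&\le2K\mathcal E,\\
\sum_jE\big[\|\Sigma^{-1/2}\partial_{u_j}F\|_F^2\,\big|\,y\big]&\le18\rho\,\mathcal E,\\
\sum_ic_iE\big[\delta_0(x_i)|\theta_i^\top F|^2\,\big|\,y\big]&\le\mathcal E .
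\end{aligned}\tag{6}$$

These bounds hold with slack. So $F(y,\cdot)$ can be chosen measurably from a fixed countable family of smooth compactly supported fields. Keep finitely many members of the family, and set $F=0$ for the remaining $y$. We can do this so that $\|E[F|y]-M\|_{L^2}\le e^{-\ell}$. By (5) and (6), $E[\|F\|_F^2|y]\le4K$.

*Step 2: smoothing in the data.* Let $\alpha=c\ell^{-4}$, with $c$ small. Write $\varepsilon=\sqrt{1-\alpha}\,\varepsilon_1+\sqrt\alpha\,\varepsilon_2$ with independent standard normal vectors, and put

$$y'=Xu+\varepsilon_1/\sqrt{1-\alpha},\qquad\Sigma'=\operatorname{Cov}[u|y'],\qquad\bar F(u,\varepsilon_1)=E_{\varepsilon_2}F(y,u).$$

The difference $y'-y$ is independent of $(u,y)$. So conditioning on $(y,y')$ gives the same posterior as conditioning on $y$. The field $\bar F$ is smooth and compactly supported in $u$. Differentiating the Gaussian kernel gives

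$$\partial_j\bar F=E_{\varepsilon_2}\big[\partial_{u_j}F+\alpha^{-1/2}(X^\top\varepsilon_2)_j\,F\big].\tag{7}$$

Passing from $y'$ to $y$ corresponds to the path $H_t=(1-\alpha+t)H$, $0\le t\le\alpha$. By Lemmas 2 and 4(a), $\bar\beta\le8K\alpha$ and $\Sigma'^{-1}\preceq N_\alpha\preceq\Sigma'^{-1}/(1-\alpha)$. Apply Lemma 5 with $p=240\ell^2$ and $\epsilon=1/(20k)$. For small $c$ we have $p^2\bar\beta\le3\ell$. Hence, except with probability $e^{-2\ell}$,

$$e^{-1/(10k)}\Sigma\preceq\Sigma'\preceq e^{1/(10k)}\Sigma .\tag{8}$$

The same lemma shows that $\Theta_1=\|\Sigma'^{-1/2}\Sigma^{1/2}\|^2$ has $L^{2\ell}$ norm at most $C$.

*Step 3: the smoothed field is large.* On (8), Hölder's inequality for Schatten norms gives $\|\Sigma'^k-\Sigma^k\|_F\le(e^{1/10}-1)\|\Sigma^k\|_F$. Thus

$$\|M(\Sigma')-M\|_F\le2(e^{1/10}-1)\|M\|_F\le\tfrac14\|M\|_F .$$

Conditional expectation is the best $L^2$ predictor, so $\|M-E[M|y']\|_{L^2}\le\mu/4+2e^{-\ell}$. Since $E[\bar F|y']=E[E[F|y]\,|\,y']$, we get $\|E[\bar F|y']\|_{L^2}\ge\frac34\mu-3e^{-\ell}$.

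Take $\mathcal G$ from Lemma 7, with $(u,w)$ independent of the noise. By conditional Cauchy–Schwarz, $\|E[\bar F1_{\mathcal G^c}|y']\|_{L^2}^2\le4K\,P(\mathcal G^c)\le Ce^{-\ell}$. Hence

$$\mu^2\le C\,E\big[\|\bar F\|_F^21_{\mathcal G}\big]+Ce^{-\ell}.\tag{9}$$

*Step 4: the smoothed field is small.* By (3), $\|\bar F\|_F^2=\sum_ic_i|\theta_i^\top\bar F|^2$. For fixed $\varepsilon_1$, apply Lemma 7 to each entry of $\theta_i^\top\bar F$, and sum with weights $c_i$. By Jensen's inequality and (6), the hyperplane terms total at most $C\sqrt\ell\,E\mathcal E$.

For the derivative terms, let $\Theta_2=\max_i\theta_i^\top\Sigma'\theta_i$. For every direction $d$,

$$|\theta_i^\top\partial_d\bar F|^2\le\Theta_2\,\|\Sigma'^{-1/2}\partial_d\bar F\|_F^2 .$$

The right side is a quadratic form in $d$ that does not depend on $i$. The bounds on $\sum_ic_i\theta_i\theta_i^\top$ and $\sum_ic_id_id_i^\top$ therefore show that the derivative terms total at most

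$$C\ell^5\,E\Big[\Theta_2\sum_j\|\Sigma'^{-1/2}\partial_j\bar F\|_F^2\Big].$$

The matrix $\Sigma'$ does not depend on $\varepsilon_2$. By (7) and Bessel's inequality in $\varepsilon_2$,

$$\sum_j\|\Sigma'^{-1/2}\partial_j\bar F\|_F^2\le2E_{\varepsilon_2}\Big[\Theta_1\Big(\sum_j\|\Sigma^{-1/2}\partial_{u_j}F\|_F^2+\frac\rho\alpha\|\Sigma^{-1/2}F\|_F^2\Big)\Big].$$

Condition on $(y,y')$ and use (6). The derivative terms are at most $C\ell^5(\rho K/\alpha)E[\Theta\mathcal E]\le C\rho\ell^{10}E[\Theta\mathcal E]$, where $\Theta=\Theta_1\Theta_2$.

Now $\Theta_2\le E[\|x\|_\infty^2|y']$. By Lemma 6(a) and Step 2, $\Theta$ has $L^\ell$ norm at most $C\ell^2$. Truncating at $e$ times this bound gives $E[\Theta\|M\|_F^2]\le C\ell^2(\mu^2+e^{-\ell})$. With (5) and (9), we conclude that

$$\mu^2\le\frac{C\rho\ell^{12}}\lambda(\mu^2+e^{-\ell})+Ce^{-\ell}.$$

Choosing $\lambda=2C\rho\ell^{12}$ gives $\mu^2\le Ce^{-\ell}$. ∎

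For general $H$, let $H_t=\min(H,t)$ be its spectral truncation, and let $t_0=C\ell^4$ with $C$ large. First observe $u$ with precision $H_{t_0}$. Then follow the path $H_t$, $t\ge t_0$, until it reaches $H$. The final covariance has the law of $\Sigma$. By Proposition 8 and Lemma 2, except with probability $Ce^{-\ell}$,

$$c\,\ell^{-16}I\preceq\Sigma_{t_0}^{-1}\preceq H_{t_0}+C\ell^2I .$$

The derivative $\dot H_t$ is the projection $\Pi_t$ onto the eigenspaces of $H$ with eigenvalue above $t$. It satisfies $\Pi_tH_t=t\Pi_t$. Lemma 4(b) gives

$$\bar\beta\le CK\int_{t_0}^\infty t^{-3/2}dt\le\frac1{8\ell}.$$

Apply Lemma 5 with $p=4\ell$ and $\epsilon=1$. Except with probability $e^{-\ell}$, the matrix $\Sigma^{-1}$ is within a factor $e$ of $\Sigma_{t_0}^{-1}+H-H_{t_0}$. So

$$c\,\ell^{-16}I\preceq\Sigma^{-1}\preceq3H+C\ell^2I .$$

Averaging the lower bound with $\Sigma^{-1}\succeq H$ proves Theorem 1. ∎

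### Proof of Theorem 2

Removing $X$ can only increase the leverages. So Lemma 1 with $X=0$ gives $c_i\ge\eta$, and

$$\eta I\preceq B^\top B\preceq I .\tag{10}$$

The vector $\omega=(u,\varepsilon)$ is symmetric and has Poincaré constant $C\ell^2$. The error $\Delta_*=u_*-u$ minimizes

$$\tfrac12|\varepsilon-X\Delta|^2+\Psi(B(u+\Delta)).\tag{11}$$

*Bounding the site means.* Fix $i$, and let $\chi(t)=t^2/(4+4|t|)$. Then $\chi''(t)=\frac12(1+|t|)^{-3}$, and $\chi'(t)\ge3/16$ for $t\ge1$. By Lemma 1, $\Psi_i(s)=\Psi(s)-\eta^2\chi(s_i)$ is convex and even. Define

$$G(\omega,r)=\min\big\{\tfrac12|\varepsilon-X\Delta|^2+\Psi_i(B(u+\Delta)):\ b_i^\top\Delta=r\big\}.$$

This function is jointly convex and even. It is differentiable, because the minimizer is unique and nondegenerate. For fixed $r$, it is an infimum of functions of $\omega$ with Hessian at most $I/\eta$. Hence $G(\cdot,r)-|\cdot|^2/(2\eta)$ is concave.

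By symmetry, the set $\mathcal A=\{\omega:\partial_rG(\omega,0)\ge0\}$ has probability at least $\frac12$. Let $\omega\in\mathcal A$, and suppose that $\partial_rG(\omega',r)\le-\nu$ for some $r,\nu>0$. Put $d=\omega'-\omega$, $g=\nabla_\omega G(\omega,0)$ and $g'=\nabla_\omega G(\omega',r)$. Monotonicity of the full gradient gives $(g'-g)^\top d\ge\nu r$. Moreover,

$$G(\omega,0)\le G(\omega,r)\le G(\omega',r)-g'^\top d+\frac{|d|^2}{2\eta},$$

$$G(\omega',r)+\nu r\le G(\omega',0)\le G(\omega,0)+g^\top d+\frac{|d|^2}{2\eta}.$$

Adding these inequalities gives $|d|^2\ge2\eta\nu r$. Applying (F4) to the distance from $\mathcal A$, we obtain

$$P\big(\partial_rG(\omega,r)\le-\nu\big)\le C\exp\big(-c\sqrt{\eta\nu r}/\ell\big).$$

Take $\nu=3\eta^2/16$ and $r=C\ell^4\eta^{-3}$, so that this probability is at most $Ce^{-2\ell}$.

At $r_*=b_i^\top\Delta_*$, optimality gives $\partial_rG(\omega,r_*)=-\eta^2\chi'(b_i^\top u_*)$. If both $b_i^\top u_*\ge1$ and $r_*\ge r$, then $\partial_rG(\omega,r)\le-\nu$. Outside the exceptional event, therefore, $b_i^\top u_*\le1+|x_i|+r$.

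By symmetry, a union bound and Lemma 6(a), except with probability $Ce^{-\ell}$,

$$1+\|Bu_*\|_\infty\le L:=C\ell^4\eta^{-3}.\tag{12}$$

*Covariances.* On (12), Lemma 1 gives $\eta\le\gamma_i^*\le L$. By (10),

$$(\eta/L)(H+I)\preceq A(\gamma^*)\preceq\eta^{-1}(H+I).$$

Theorem 1 now gives the comparison of covariances.

*Error bars.* Let $\psi$ be smooth, even and convex, with $\psi=0$ on $[-L,L]$, $\psi''\le1$ everywhere, and $\psi''=1$ outside $[-2L,2L]$. Replace $\Psi$ in (11) by $\hat\Psi(s)=\Psi(s)+\sum_j\psi(s_j)$. The new minimizer $\hat\Delta(\omega)$ is odd in $\omega$, and it equals $\Delta_*$ on (12).

The matrix $N=B^\top\nabla^2\hat\Psi\,B$ satisfies $c\eta^2L^{-3}B^\top B\preceq N\preceq(2/\eta)I$. With $S=(H+N)^{-1}$, implicit differentiation gives $d\hat\Delta=S(X^\top d\varepsilon-N\,du)$. Hence

$$|\nabla_\omega(a^\top\hat\Delta)|^2=a^\top S(H+N^2)Sa\le\frac2\eta a^\top Sa\le\frac{CL^3}{\eta^3}\,a^\top(H+B^\top B)^{-1}a .$$

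The function $a^\top\hat\Delta$ has median zero. By (F4), its absolute value is at most $C\ell^2$ times its Lipschitz constant, except with probability $Ce^{-\ell}$. Finally, $(H+B^\top B)^{-1}\preceq\eta^{-1}A(\gamma^*)^{-1}$ and $\ell^2L^{3/2}\eta^{-2}\le C\ell^8\eta^{-7}$. ∎

### Proof of Theorem 3

Let $R=(H+I)^{-1}$, $e_i=R^{1/2}\theta_i$ and $r_i=|e_i|\le1$. We first show that the sites are rarely close to zero in a coordinated way.

**Lemma 9.** *Under the prior, $Y(u)=\sum_ic_ie_ie_i^\top/(|x_i|+r_i)$ satisfies $\|Y\|\le C\ell^6$, except with probability $e^{-2\ell}$.*

*Proof.* Let $k\in\{\ell,\ell+1\}$ be odd, and write $[Z]=(E\|Z\|^{2k})^{1/(2k)}$. Suppose a law has Poincaré constant $\alpha$, and $Z(u)\succeq0$ is bounded and Lipschitz with $\sum_j(\partial_jZ)^2\preceq\nu Z$. We claim that

$$[Z]\le2\|EZ\|+C\alpha\nu\ell^2 .\tag{13}$$

Let $Z'$ be an independent copy and $\hat Z=Z-Z'$. Then $E\hat Z^k=0$. Apply the Poincaré inequality to the entries of $\hat Z^k$, and use $\big(\frac{a^k-b^k}{a-b}\big)^2\le\frac{k^2}2(a^{2k-2}+b^{2k-2})$. This gives

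$$E\operatorname{tr}\hat Z^{2k}\le\alpha\nu k^2E\operatorname{tr}\big(\hat Z^{2k-2}(Z+Z')\big).$$

By Hölder's inequality, $[\hat Z]^2\le C\alpha\nu k^2[Z]$. Since $[Z]\le\|EZ\|+[\hat Z]$, the claim follows.

The sites with $r_i\le1/n$ contribute trace at most $1$ to $Y$. Divide the others into at most $C\ell$ groups with $r/2<r_i\le r$, where $1/n\le r\le1$. For one group, let $Z_a=\sum_ic_ie_ie_i^\top/(|x_i|+a)$, summed over the group. Its contribution to $Y$ is at most $2Z_r$. By (4), for every $v$,

$$\sum_j|(\partial_jZ_a)v|^2\le\sum_i\frac{c_ir_i^2(e_i^\top v)^2}{(|x_i|+a)^4}\le\frac{r^2}{a^3}\,v^\top Z_av .$$

Take $a=\sqrt r$. By Lemma 2 and (F3), each $x_i$ has prior density at most $3$, so $\|EZ_a\|\le C\ell$. Then (13) under the prior gives $[Z_a]\le C\ell^4$.

Next condition on $g=u+a\varepsilon'$, with $\varepsilon'$ an independent standard normal vector. The conditional law has Poincaré constant $r$. So (13) applies to $Z_r$ with $\alpha\nu=1$.

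By Lemma 2, the conditional standard deviation of $x_i$ lies in $[a/3,a]$. By (F3) and Jensen's inequality, its conditional density on $[-a,a]$ is at most

$$\frac C{|E[x_i|g]|+a}\le C\,E\Big[\frac1{|x_i|+a}\,\Big|\,g\Big].$$

Splitting at $|x_i|=a$ gives $E[Z_r|g]\preceq C\ell\,E[Z_a|g]$. Hence $[Z_r]\le C\ell[Z_a]+C\ell^2\le C\ell^5$. Sum over the groups and apply Markov's inequality. ∎

*A good set.* Let $v_i=R\theta_i/r_i$. Then $v_i^\top(H+I)v_i=1$, $\theta_i^\top v_i=r_i$, and $|\theta_j^\top v_i|\le r_j$ for all $j$. Let $U(u)=V(u)+\frac12|y-Xu|^2$, $\kappa=c/\ell$ and $\epsilon=e^{-3\ell}$. Let $\mathcal H$ be the set of $u$ such that

$$\|Y(u)\|\le C\ell^6,\qquad|x_i|\ge\epsilon,\qquad U(u+v_i)-U(u)\le1/\kappa\quad\text{for all }i .$$

The likelihood part of the last increment is $-\varepsilon^\top Xv_i+\frac12|Xv_i|^2$, and $|Xv_i|\le1$. Lemmas 6(b) and 9, with the density bound on $x_i$, give $P(u\notin\mathcal H)\le Ce^{-2\ell}$.

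By Markov's inequality and Theorem 1, except with probability $Ce^{-\ell}$ the data satisfy

$$P(\mathcal H^c|y)\le e^{-\ell},\qquad\Sigma\preceq C\ell^{16}R .$$

Fix such a $y$. All expectations are now under the posterior.

*A weighted bound for fields.* Let $F$ be as in Lemma 3 with $S=R$, and let $F_i=\theta_i^\top F$. We claim that

$$\sum_ic_iE\big[1_{\mathcal H}F_i^2/|x_i|\big]\le C\ell^{25}E(DF)^2 .\tag{14}$$

Let $u\in\mathcal H$ and $0\le t\le\kappa$. Then $U(u+tv_i)\le U(u)+1$ and $Y(u+tv_i)\preceq2Y(u)$. Let $\mathcal H'=\{\|Y\|\le2C\ell^6\}$. Averaging along the segment gives

$$(F_i^2e^{-U})(u)\le\frac{2e}\kappa\int_0^\kappa\Big(\big(F_i^2+(\partial_{v_i}F_i)^2\big)1_{\mathcal H'}e^{-U}\Big)(u+tv_i)\,dt .$$

Divide by $|x_i|$, integrate over $\mathcal H$, and change variables. We have

$$\int_0^1\frac{1\{|x-tr_i|\ge\epsilon\}}{|x-tr_i|}\,dt\le\frac{C\ell}{|x|+r_i},$$

so the left side of (14) is at most

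$$C\ell^2\,E\Big[1_{\mathcal H'}\sum_ic_i\frac{F_i^2+|R^{1/2}\nabla F_i|^2}{|x_i|+r_i}\Big]\le C\ell^8\,E\Big[F^\top R^{-1}F+\|R^{-1/2}\nabla F\,R^{1/2}\|_F^2\Big].$$

Lemma 3 now proves (14).

*A variance inequality for the sampler.* With $w_i=c_i^2/\gamma_i$, the sampler alternates between the two conditionals of the joint posterior of $(u,w)$. Its Dirichlet form is $\mathcal D(f)=E\operatorname{Var}(f|w)$. Define

$$D_wF=F^\top\big((H+\Omega)u-X^\top y\big)-\operatorname{div}F=DF+\sum_i(w_ix_i-c_i\operatorname{sgn}x_i)F_i .$$

Gaussian integration by parts gives $E[D_wF|w]=0$. The conditional moments of $w$ give $E[D_wF|u]=DF$ and

$$E[(D_wF)^2|u]=(DF)^2+\sum_i\frac{c_iF_i^2}{|x_i|},\qquad E\big[|D_wF|\,\big|\,u\big]\le|DF|+2\sqrt n\,|F| .$$

Let $|f|\le1$. Then $E[f\,DF]=E[(f-E[f|w])\,D_wF]$. Split this expectation according to $\mathcal H$. Using (14) and $E|F|^2\le C\ell^{17}E(DF)^2$, we get

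$$E[f\,DF]\le C\big(\ell^{25}\mathcal D(f)+\ell^{17}ne^{-\ell}\big)^{1/2}\big(E(DF)^2\big)^{1/2}.$$

Let $DF\to f-Ef$, and take $\ell=\lceil C\log(3q/\delta)\rceil$ with $C$ large. This yields

$$\operatorname{Var}f\le C\ell^{25}\mathcal D(f)+\delta .$$

The transition operator $\mathsf P$ is a positive semidefinite contraction and preserves the bound $|f|\le1$. Hence $\operatorname{Var}(\mathsf Pf)\le\operatorname{Var}f-\mathcal D(f)$. By iteration, $\operatorname{Var}(\mathsf P^kf)\le\delta+\exp(-ck/\ell^{25})$. Apply this to the initial density divided by $\beta$. ∎
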